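# ON THE EQUILIBRIA OF DOMINATED SPATIAL BIRTH-AND-DEATH PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of finite spatial birth-and-death processes with bounded birth intensity and individual death rates at least one are characterized, without assuming reversibility. A finite pairwise interaction process is such an equilibrium if and only if it is stable. For superstable, lower regular pair potentials on $\mathbb R^d$ the bound on the birth intensity does not depend on the window, and every tempered Gibbs process, at any activity, is a thinning of a Poisson process. This includes the Lennard-Jones gas in three dimensions.

*Key words and phrases*: Geometric convergence, Gibbs processes, non-reversible processes, spatial birth-and-death processes, stochastic domination, superstability.

## 1. Introduction

Consider a spatial birth-and-death process on a space $S$ with a finite reference measure $\mu$. Call it *$K$-dominated* if new points appear with intensity at most $K\mu$ and each existing point dies at rate at least 1. This means that the comparison with a simple birth-and-death process, on which Preston (1977) and Møller (1989) base their convergence theorems, is available in every part of $S$ at once. Those theorems put no condition on the transition kernels, and in particular they do not need reversibility. Here we ask the inverse question: *which point processes are equilibria of dominated processes?*

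For reversible processes the answer is classical. The equilibria are the *locally stable* point processes, those with a bounded conditional intensity. Local stability is the usual hypothesis for dominated simulation (Kendall and Møller (2000)) and the usual way to show that a Gibbs process is a thinning of a Poisson process (Georgii and Küneth (1997)). It is also assumed in much recent work (e.g., Last and Otto (2021), Baguley et al. (2024) and Hirsch et al. (2026)). However, it excludes the Lennard-Jones potential. For such potentials one has relied on the estimates of Ruelle (1970), or has conditioned crowded configurations away (Schuhmacher and Stucki (2014)).

Without reversibility the class of equilibria is much larger. After some known material in Section 2, it is characterized in Section 3 by an inequality for increasing functions. In Section 4 we show that a finite pairwise interaction process belongs to it exactly when it is stable. For superstable, lower regular pair potentials we construct explicit rates with $K$ independent of the window. It follows that all tempered Gibbs processes for these potentials are thinnings of Poisson processes, and that their cell counts are dominated by independent variables with Gaussian tails. This strengthens Ruelle's estimates for pair potentials and appears to be new even for the Lennard-Jones gas. If in addition the range is finite and the activity small, we obtain a rate of convergence which is independent of the window.

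## 2. Short account of dominated processes

The facts in this section are essentially known (Preston (1977), Kendall and Møller (2000)). We give the arguments because the construction is needed later.

Let $S$ be a Polish space and $\mu\neq0$ a finite diffuse measure on $S$. Let $\Omega_n$ consist of the $n$-point subsets of $S$, and put $\Omega=\bigcup_{n\ge0}\Omega_n$. All functions are assumed measurable, and "increasing" refers to inclusion. A set of configurations is *hereditary* if it contains all subsets of its members. For $u\in x$ write
$$\nabla_uf(x)=f(x)-f(x\setminus u).$$
Let $\sigma$ be the measure on $\Omega$ whose restriction to $\Omega_n$ is the image of $\mu^n/n!$. For $h\ge0$,
$$\int\sum_{u\in x}h(x,u)\,\sigma(dx)=\iint h(x\cup u,u)\,\mu(du)\sigma(dx).\tag{2.1}$$

Let $\Pi_K$ denote the Poisson process with intensity measure $K\mu$. A point process $X$ is a *thinning* of $\Pi_K$ if the two can be coupled so that $X\subset\Pi_K$. We use the following theorem (Strassen (1965), Kamae et al. (1977)). On a Polish space with a closed partial order, if two probability measures satisfy $\int f\,d\nu\le\int f\,d\nu'$ for all bounded increasing $f$, then they have a coupling carried by $\{x\le y\}$. On a countable product of such spaces it suffices to test functions of finitely many coordinates. The theorem applies to configurations regarded as counting measures.

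In state $x$, let points be born at rate $\beta(x,u)\mu(du)$, and let $u\in x$ die at rate $\delta(x,u)$. Denote the total jump rate by $\alpha(x)$ and the transition kernels by $Q_t$. The generator is
$$\mathcal Lf(x)=\int\beta(x,u)\nabla_uf(x\cup u)\,\mu(du)-\sum_{u\in x}\delta(x,u)\nabla_uf(x).$$
The process is *$K$-dominated* if $0\le\beta\le K$ and $1\le\delta<\infty$.

Such a process $X(t)$ can be constructed as follows. Take a Poisson process of *candidates* $(u,s,l)\in S\times\mathbb R\times(0,\infty)$ with intensity $K\mu(du)\,ds\,e^{-l}dl$, and call $[s,s+l)$ the *life* of the candidate. Give each candidate a uniform mark in $(0,K)$ and a unit rate Poisson process $\Xi$ on $\mathbb R\times(0,\infty)$, all independently. The point $u$ is born at time $s$ if its mark is at most $\beta(X(s-),u)$. It dies at the end of its life or, if this comes earlier, at the first $t$ for which $\Xi$ has a point $(t,y)$ with $y\le\delta(X(t-),u)-1$. Initial points get independent exponential lives and processes $\Xi$ in the same way. Only finitely many jumps occur in a bounded time interval.

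LEMMA 2.1. *A $K$-dominated process has a unique equilibrium $\nu$. It is a thinning of $\Pi_K$, and in total variation distance*
$$\|Q_t(x,\cdot)-\nu\|_{TV}\le|x|e^{-t/2}+\exp(-te^{-K\mu(S)}/2).\tag{2.2}$$
*A probability measure $\nu$ is the equilibrium if and only if $\int\alpha\,d\nu<\infty$ and $\int\mathcal Lf\,d\nu=0$ for all bounded $f$.*

PROOF. Let $D(t)$ be the set of positions of the candidates whose lives contain $t$. It has the law of $\Pi_K$, and it is empty at arbitrarily negative times. Starting the construction from the empty state at such times gives a stationary version $X^*(t)\subset D(t)$. Let $\nu$ be the law of $X^*(0)$.

The process started from $x$ agrees with $X^*$ at time $t$ if the initial lives end before $t/2$ and $D$ is empty at some time in $[t/2,t]$. The chain $|D|$ is reversible, with Poisson equilibrium $\pi$ and spectral gap 1. If $f(0)=0$, then $\mathrm{Var}_\pi f\ge\pi_0\int f^2d\pi$. Hence the semigroup of this chain killed at 0 has $L^2(\pi)$-norm at most $e^{-\pi_0t}$. This gives (2.2) and uniqueness.

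The number of jumps of $X^*$ in $[0,1]$ has finite mean. Therefore $\int\alpha\,d\nu<\infty$ and $\int\mathcal Lf\,d\nu=0$. Conversely, these conditions say that $\nu J=\alpha\nu$, where $J$ is the kernel of jump rates. Start the process from $\nu$, and let $\nu_t^n$ be the law of $X(t)$ restricted to paths with at most $n$ jumps. Decomposition at the last jump gives
$$\nu_t^{n+1}=e^{-\alpha t}\nu+\int_0^te^{-\alpha(t-s)}(\nu_s^nJ)\,ds .$$
By induction $\nu_t^n\le\nu$. So $\nu Q_t\le\nu$, and equality holds because both have mass 1. □

*Remarks.* (i) That the convergence is geometric is the case $\beta_n=K\mu(S)$, $\delta_n=n$ of the comparison in Møller (1989).

(ii) If $\nu$ has density $p$ with respect to $\sigma$, reversibility means that $p(x)\beta(x,u)=p(x\cup u)\delta(x\cup u,u)$ a.e. This equation has a $K$-dominated solution exactly when
$$p(x\cup u)\le Kp(x)\quad\text{a.e.},\tag{2.3}$$
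which is local stability.

## 3. On the equilibria of general dominated processes

THEOREM 3.1. *A probability measure $\nu$ on $\Omega$ is the equilibrium of some $K$-dominated process if and only if it has a density $p$ with respect to $\sigma$ such that $H=\{p>0\}$ is hereditary and*
$$\int\sum_{u\in x}\nabla_uf(x)\,\nu(dx)\le K\iint1_H(x\cup u)\nabla_uf(x\cup u)\,\mu(du)\nu(dx)\tag{3.1}$$
*for all bounded increasing $f$.*

*Remarks.* (i) By (2.1), local stability is the same inequality with $\nabla_uf(x)$ replaced by an arbitrary non-negative function of $(x,u)$. Without reversibility, only gradients have to be tested.

(ii) Taking $f=1\{|x|>n\}$ gives
$$(n+1)\nu(\Omega_{n+1})\le K\mu(S)\nu(\Omega_n).\tag{3.2}$$
So a bounded positive density need not be an equilibrium for any $K$. An example is $p(x)$ proportional to 1 for even $|x|$ and to $e^{-|x|}$ for odd $|x|$.

(iii) The proof turns a monotone coupling into a flow. For countable ordered sets this correspondence is studied by Gabrielli and Minelli (2019).

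PROOF OF THEOREM 3.1. Let $\nu$ be such an equilibrium. For $\Lambda\subset\Omega_n$, the mean number of subsets of $\Pi_K$ which belong to $\Lambda$ is $K^n\sigma(\Lambda)$. Since $\nu$ is a thinning of $\Pi_K$, it has a density with
$$p(x)\le K^{|x|}.\tag{3.3}$$
We have $Q_1(x,\{y\})>0$ for $y\subset x$, and $\nu Q_1=\nu$. Hence $\nu$-almost no $x$ has a subset in $\{p=0\}$. Putting $p(x)=0$ whenever $x$ has such a subset makes $H$ hereditary. The equation $\int\mathcal L1_H\,d\nu=0$ shows that $\beta(x,u)=0$ for $\nu\otimes\mu$-almost all $(x,u)$ with $x\cup u\notin H$. Now (3.1) follows from $\int\mathcal Lf\,d\nu=0$, $\beta\le K$ and $\delta\ge1$.

Conversely, assume (3.1). By (3.2), $|x|$ has all moments under $\nu$. Put
$$h(x,u)=Kp(x)1_H(x\cup u)-p(x\cup u),$$
and define a finite signed measure $\chi$ by
$$\int f\,d\chi=\iint h(x,u)\nabla_uf(x\cup u)\,\mu(du)\sigma(dx).$$
Then $\chi\ll\sigma$, $\chi$ is carried by $H$, $\chi(\Omega)=0$ and $\int|x|\,d|\chi|<\infty$. By (3.1), $\int f\,d\chi\ge0$ for bounded increasing $f$. Strassen's theorem therefore gives a finite measure on pairs $y\subset y'$ with marginals $\chi^-$ and $\chi^+$.

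Pass from $y$ to $y'$ by adding the missing points in uniformly random order. Let $\theta(dx,du)$ be the resulting mean number of steps $x\to x\cup u$. This measure is finite, and by telescoping
$$\int\nabla_uf(x\cup u)\,\theta(dx,du)=\int f\,d\chi .$$
Each step has $x\cup u\subset y'$, and $\chi^+\ll\sigma$ is carried by $H$. Hence $\theta$ has a finite density $h'\ge0$ with respect to $\sigma\otimes\mu$, which vanishes when $x\cup u\notin H$.

Put $g=h-h'$. For $x\cup u\in H$ define
$$\beta(x,u)=\frac{\{p(x\cup u)+g(x,u)\}^+}{p(x)},\qquad\delta(x\cup u,u)=\max\Big\{1,\frac{-g(x,u)}{p(x\cup u)}\Big\},$$
and otherwise let $\beta=0$ and $\delta=1$. Since $g\le h$, we have $\beta\le K$. Since $g$ is integrable, $\int\alpha\,d\nu<\infty$. Finally $p(x)\beta(x,u)-p(x\cup u)\delta(x\cup u,u)=g(x,u)$, so
$$\int\mathcal Lf\,d\nu=\iint g(x,u)\nabla_uf(x\cup u)\,\mu(du)\sigma(dx)=0$$
for bounded $f$. Lemma 2.1 applies. □

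## 4. On equilibria with pairwise interaction

We first state the results and comment on them. The theorems are proved at the end of the section.

Let $\phi:S\times S\to(-\infty,\infty]$ be symmetric, and put
$$U(x)=\sum_{\{u,v\}\subset x}\phi(u,v),\qquad V(x,u)=\sum_{v\in x\setminus u}\phi(u,v).$$
When $\mu$ is finite and $Z=\int e^{-U}d\sigma<\infty$, the *Gibbs distribution* is $\nu=Z^{-1}e^{-U}\sigma$.

THEOREM 4.1. *Let $\mu$ be finite and $Z<\infty$. The Gibbs distribution is the equilibrium of a $K$-dominated process for some $K$ if and only if $\phi$ is stable, i.e., $U(x)\ge-B|x|$ for some $B\ge0$ and $\sigma$-almost all $x$.*

The constant in Theorem 4.1 depends on $\mu(S)$. To remove this dependence, let $S=\mathbb R^d$. For $i\in\mathbb Z^d$ define the cell $\Delta_i=i+[0,1)^d$ and the count $n_i(x)=|x\cap\Delta_i|$. We use Ruelle's conditions of superstability and lower regularity:
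$$U(x)\ge\sum_i\{An_i(x)^2-Bn_i(x)\}\quad\text{for all finite }x,\tag{4.1}$$
$$\phi(u,v)\ge-\psi(|u-v|).\tag{4.2}$$
Here $A>0$, $B\ge0$, and $\psi:[0,\infty)\to[0,\infty)$ is non-increasing with $\int_0^\infty\psi(t)t^{d-1}dt<\infty$. No upper bound on $\phi$ is needed. The diffuse measure $\mu$ may now be infinite, provided that
$$z=\sup_i\mu(\Delta_i)<\infty .$$
The main example is a multiple of Lebesgue measure, on $\mathbb R^d$ or on a window, the multiple being the activity.

A locally finite set $x$ is *tempered* if $\sup_{l\ge1}l^{-d}\sum_{|i|\le l}n_i(x)^2<\infty$. In that case $V(x,u)\in(-\infty,\infty]$ is well defined. A *tempered Gibbs process* is an almost surely tempered point process $X$ such that, for all $h\ge0$,
$$\mathrm E\sum_{u\in X}h(X,u)=\mathrm E\int h(X\cup u,u)e^{-V(X\cup u,u)}\mu(du).\tag{4.3}$$
This is the Georgii–Nguyen–Zessin form of the definition (Nguyen and Zessin (1979)). For finite $\mu$, the Gibbs distribution satisfies (4.3) by (2.1).

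THEOREM 4.2. *Assume* (4.1) *and* (4.2). *There exist $C,\varepsilon>0$, depending only on $d,A,B,\psi$, such that the following holds with $K=C(1+z)^C$.*

(a) *If $\mu$ is finite, the Gibbs distribution is the equilibrium of a $K$-dominated process with*
$$\beta(x,u)\le Ke^{-\varepsilon n_i(x)},\qquad u\in\Delta_i.\tag{4.4}$$

(b) *Whether $\mu$ is finite or not, every tempered Gibbs process $X$ is a thinning of $\Pi_K$.*

(c) *Every tempered Gibbs process $X$ can be coupled with independent variables $\xi_i$, $i\in\mathbb Z^d$, so that $n_i(X)\le\xi_i$ for all $i$, where*
$$P(\xi_i=n)\ \propto\ \frac{(zK)^n}{n!}\,e^{-\varepsilon n(n-1)/2}.$$

THEOREM 4.3. *Assume* (4.1), (4.2) *and that $\phi(u,v)=0$ for $|u-v|>R$. There exists $z_0>0$, depending only on $d,A,B,\psi,R$, with the following property. If $\mu$ is finite and $z\le z_0$, then the Gibbs distribution $\nu$ is the equilibrium of a $K$-dominated process, with $K$ as in Theorem* 4.2, *for which*
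$$\|Q_t(x,\cdot)-\nu\|_{TV}\le\{|x|+52K\mu(S)\}e^{-t/3},\qquad x\in\Omega,\ t\ge0 .$$

COROLLARY 4.1. *Let $d\le5$, $\vartheta>0$ and $\phi(u,v)=\vartheta(|u-v|^{-12}-|u-v|^{-6})$. At any constant activity, every tempered Gibbs process on $\mathbb R^d$ is a thinning of a homogeneous Poisson process. In a ball of diameter greater than 1, the Gibbs distribution is the equilibrium of a dominated process, but of no reversible dominated process.*

PROOF OF COROLLARY 4.1. This potential satisfies (4.1) and (4.2) (Ruelle (1970)), so Theorem 4.2 applies. The ball contains open sets $O,O'$ with $\phi\le-c<0$ on $O\times O'$. For $u\in O$ and $x\subset O'$ we have $p(x\cup u)/p(x)\ge e^{c|x|}$, so (2.3) fails for every $K$. □

*Remarks.* (i) By (b), the $n$th correlation function with respect to $\mu$ is at most $K^n$, which is Ruelle's bound. By (c), for $0<\lambda<\varepsilon/2$ and finite $I$, the mean of $\exp\{\lambda\sum_{i\in I}n_i(X)^2\}$ grows at most exponentially in $|I|$, which gives his probability estimate. Neither estimate is used in the proof. Estimates of this kind do not by themselves imply (b). The process with one independent uniform point in each cell satisfies both, but it is not a thinning of a homogeneous Poisson process, since the latter leaves some cells empty.

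(ii) The law of $\xi_i$ is the equilibrium of the simple birth-and-death process with $\beta_n=zKe^{-\varepsilon n}$ and $\delta_n=n$. Thus (c) is a version of formula (2.14) in Møller (1989) which holds jointly in all cells.

(iii) Parts (b) and (c) hold whether or not the Gibbs process is unique. They concern its unconditional law, and no bound uniform over boundary conditions is asserted. The constants have not been optimized.

(iv) The idea behind the rates is as follows. A strongly attracted point $u\in x$ must die at rate at least 1, and it cannot be reborn quickly enough for detailed balance. Stability, however, provides points $v\in x$ which are not strongly attracted, and mass can be returned to $x$ along the cycle
$$x\ \to\ x\setminus u\ \to\ x\setminus\{u,v\}\ \to\ x\setminus v\ \to\ x .$$
The existence of such a $v$ is the observation used by Ruelle (1969) for the Kirkwood–Salsburg equations. Adding cycles to a reversible chain is a known device in simulation (Sun et al. (2010)). To find $v$ near $u$ we weight the energy by a slowly varying function, in the spirit of Fritz and Dobrushin (1977). The proof of Theorem 4.3 uses a space-time percolation argument of the type in Ferrari et al. (2002).

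We turn to the proofs. For Theorem 4.1, with $\phi$ stable, let $X$ have the Gibbs distribution, and let $H$ consist of the finite $x$ with $-B|y|\le U(y)<\infty$ for all $y\subset x$. For Theorems 4.2 and 4.3, let $X$ be a tempered Gibbs process, and let $H$ consist of the tempered $x$ with $V(x,u)<\infty$ for all $u\in x$. In both cases $H$ is hereditary, (4.3) holds, $X\in H$ a.s., and $\phi$ is bounded below on the pairs belonging to $H$.

Let $r(x,u,v)\ge0$ be defined for $u,v\in x$, where $u=v$ is allowed, and let it vanish for $x\notin H$. It will give the strength of the cycle above. For $u\in x\in H$ put
$$G_0(x,u)=\sum_{v\in x}r(x,v,u),\qquad G_1(x,u)=\sum_{v\in x}r(x,u,v)e^{V(x,v)},$$
$$G_2(x,u)=\int r(x\cup v,u,v)\,\mu(dv),\qquad G_3(x,u)=\int r(x\cup v,v,u)e^{V(x\cup v,u)-V(x\cup v,v)}\mu(dv),$$
where the integrals are over $\{v:x\cup v\in H\}$. With $a=(1+G_2-G_1)^+$, and all functions evaluated at $(x,u)$, define
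$$\beta(x\setminus u,u)=G_0+ae^{-V},\qquad\delta(x,u)=a+G_1-G_2+G_3.\tag{4.5}$$
For $x\notin H$ let $a$, the $G_j$ and $\beta(x\setminus u,u)$ be zero, and let $\delta(x,u)=1$.

LEMMA 4.1. *Suppose $G_0$ and $G_2$ are bounded. Then $\delta\ge1$, and*
$$\mathrm E\sum_{u\in X}\delta(X,u)\nabla_uf(X)=\mathrm E\int\beta(X,u)\nabla_uf(X\cup u)\,\mu(du)\tag{4.6}$$
*for every bounded increasing $f$ such that $\sum_{u\in x}\nabla_uf(x)$ is bounded. If moreover $\mu$ is finite and $\beta\le K$, then* (4.5) *defines a $K$-dominated process whose equilibrium is the Gibbs distribution.*

PROOF. On $H$ we have $\delta=\max(1,G_1-G_2)+G_3\ge1$. For $u,v\in x$,
$$\nabla_uf(x)+\nabla_vf(x\setminus u)=\nabla_vf(x)+\nabla_uf(x\setminus v),$$
where the second term on each side is read as zero if $u=v$. Put $x=X$, multiply by $r(X,u,v)e^{V(X,v)}$, sum over $u,v\in X$ and take expectations. Apply (4.3) to the sum over $u$ in the second term, and to the sum over $v$ in the third and fourth terms. This gives
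$$\begin{aligned}&\mathrm E\sum_{u\in X}(G_1+G_3)(X,u)\nabla_uf(X)\\&\qquad=\mathrm E\int G_0(X\cup u,u)\nabla_uf(X\cup u)\,\mu(du)+\mathrm E\sum_{u\in X}G_2(X,u)\nabla_uf(X).\end{aligned}\tag{4.7}$$
For $f$ as stated, all terms are non-negative and the last one is finite. Subtract it, and add (4.3) with $h(x,u)=a(x,u)\nabla_uf(x)$. The result is (4.6).

Now let $\mu$ be finite and let $X$ have the Gibbs distribution. Stability gives $\mathrm E|X|<\infty$, and
$$\mathrm E\sum_{u,v\in X}r(X,u,v)e^{V(X,v)}=\mathrm E\int G_0(X\cup v,v)\,\mu(dv)<\infty .$$
So the computation converges absolutely for every bounded $f$, and $\mathrm E\alpha(X)<\infty$. It remains to check that $\delta(x,u)<\infty$ for finite $x\in H$. The sum $G_1$ is finite. In $G_3$ we have $r\le\sup G_0$, and the exponent equals $V(x,u)-\sum_{v'\in x\setminus u}\phi(v,v')$, which is bounded above in $v$. Lemma 2.1 now applies. □

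PROOF OF THEOREM 4.1. Necessity follows from (3.3): since $Z\ge1$, we get $e^{-U(x)}\le(ZK)^{|x|}$ a.e.

For sufficiency take $r(x,u,v)=c/|x|$ on $H$, where $c=2e^{2B}$, and put $M=c\mu(S)$. Then $G_0=c$ and $G_2\le M/(|x|+1)$. Since $\sum_{v\in x}V(x,v)=2U(x)$, Jensen's inequality gives $G_1\ge ce^{-2B}=2$. Therefore $a\le M1\{|x|\le M\}$. Also $V(x,u)\ge-2B|x|$ on $H$. Hence $\beta\le c+Me^{2BM}$, and Lemma 4.1 applies. □

For Theorem 4.2 we need a localized form of the inequality $\sum_vV(x,v)\ge-2B|x|$. For $g\ge0$ on $\mathbb R^d$ put
$$\|g\|=\sum_{j\in\mathbb Z^d}\ \sup\{g(v):v\in j+[-1,1]^d\}.$$

LEMMA 4.2. *Assume* (4.1) *and* (4.2). *There exist a strictly positive, radially non-increasing function $k$ with $\|k\|<\infty$ and constants $c_1,c_2>0$, all depending only on $d,A,\psi$, with the following property. If $u\in x\in H$ and*
$$F(x,u)=\sum_{v\in x}k(u-v),$$
*then $F(x,u)<\infty$ and*
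$$V(x,u)\ge-c_1F(x,u),\tag{4.8}$$
$$\sum_{v\in x}k(u-v)\{V(x,v)-F(x,v)\}\ge c_2F(x,u)^2-2BF(x,u).\tag{4.9}$$
*The negative terms of the sum in* (4.9) *are summable.*

PROOF. *Step 1: the choice of $k$.* Enlarging $\psi$, we may assume that it is positive and left continuous. Then $\psi(t)=\omega([t,\infty))$ for a measure $\omega$ on $[0,\infty)$ with $\int(1+s)^d\omega(ds)<\infty$. Replace $\psi$ by the larger non-increasing function
$$t\mapsto\int\min\Big(1,\frac{1+s}{1+t}\Big)^{d+1}\omega(ds).$$
Its integral against $t^{d-1}dt$ is at most $2\int(1+s)^d\omega(ds)$. So we may also assume that
$$(1+t)^{d+1}\psi(t)\quad\text{is non-decreasing}.\tag{4.10}$$

Let $\gamma=2^{d+1}$. For $L\ge\sqrt d$ put
$$k(v)=\psi(L+|v|),\qquad\eta(v)=\psi(|v|)\min(1,|v|/L).$$
Both functions are at most $\psi(|\cdot|)$, which has finite norm, and both tend to zero locally uniformly as $L\to\infty$. By dominated convergence we can fix $L$ so that
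$$\gamma^2(\|\eta\|+2\|k\|)\le A.\tag{4.11}$$
By (4.10), $\psi(|v|)\le c_1k(v)$ with $c_1=(1+L)^{d+1}$. This proves (4.8).

*Step 2: the error term.* Fix $u$, and write $w(v)=k(u-v)$, $w_i=\inf_{\Delta_i}w$ and $n_i=n_i(x)$. By (4.10),
$$w(v')\le(1+|v-v'|/L)^{d+1}w(v)\quad\text{for all }v,v'.\tag{4.12}$$
In particular $w\le\gamma w_i$ on $\Delta_i$. Consider the symmetric function
$$\Gamma(v,v')=|w(v)-w(v')|\,\psi(|v-v'|)+\{w(v)+w(v')\}\,k(v-v').$$
We claim that
$$\Gamma(v,v')\le2\gamma w(v)\{\eta(v-v')+k(v-v')+w(v')\}.\tag{4.13}$$

Suppose first that $w(v')\le\gamma w(v)$. Then $|w(v)-w(v')|\le\gamma w(v)\min(1,|v-v'|/L)$, where for $|v-v'|\le L$ we use (4.12) and $(1+s)^{d+1}\le1+\gamma s$ on $[0,1]$. This gives (4.13).

Suppose next that $w(v')>\gamma w(v)$, and put $\tau=L+|u-v|$. By (4.10), $\psi(\tau/2)\le\gamma\psi(\tau)=\gamma w(v)$. Hence $L+|u-v'|<\tau/2$, and so $|v-v'|>\tau/2$. Consequently $k(v-v')\le\psi(|v-v'|)\le\gamma w(v)$ and $\Gamma(v,v')\le2\gamma w(v)w(v')$. This proves the claim.

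Let $\Gamma_{ij}$ be the supremum of $\Gamma$ over $\Delta_i\times\Delta_j$. By (4.13) and (4.11),
$$\sum_j\Gamma_{ij}\le2\gamma^2w_i(\|\eta\|+2\|k\|)\le2Aw_i .$$
Using symmetry and $2n_in_j\le n_i^2+n_j^2$, we obtain
$$\sum_{v,v'\in x}\Gamma(v,v')\le2A\sum_iw_in_i^2.\tag{4.14}$$

*Step 3: superstability on level sets.* Let $x\in H$ be finite. Since $w(v)+w(v')=2\min\{w(v),w(v')\}+|w(v)-w(v')|$,
$$\sum_{v\in x}w(v)V(x,v)=2\int_0^\infty U(x\cap\{w>t\})\,dt+\sum_{\{v,v'\}\subset x}|w(v)-w(v')|\,\phi(v,v').$$
By (4.1), the integral is at least $A\sum_iw_in_i^2-BF(x,u)$. By (4.2) and (4.14), the left side of (4.9) is therefore at least
$$2A\sum_iw_in_i^2-2BF(x,u)-\frac12\sum_{v,v'\in x}\Gamma(v,v')\ \ge\ A\sum_iw_in_i^2-2BF(x,u).$$
The Cauchy–Schwarz inequality gives $F(x,u)^2\le\gamma^2\|k\|\sum_iw_in_i^2$. So (4.9) holds with $c_2=A/(\gamma^2\|k\|)$.

If $x\in H$ is infinite, temperedness and summation by parts give $\sum_iw_in_i^2<\infty$. Hence $F(x,u)<\infty$, and $\sum_vw(v)F(x,v)<\infty$ by (4.14). Since $\phi^-(v,v')\le c_1k(v-v')$, the contribution of $\phi^-$ to (4.9) is finite too. Let finite sets increase to $x$, and apply monotone convergence separately to the contributions of $\phi^+$, $\phi^-$ and $F$. □

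PROOF OF THEOREM 4.2. On $H$ take
$$r(x,u,v)=k(u-v)e^{-F(x,v)}.\tag{4.15}$$
Write $F=F(x,u)$. Then $G_0=Fe^{-F}$ and $G_2\le z\|k\|$. Jensen's inequality with the weights $k(u-v)/F$, together with (4.9), gives
$$G_1\ge Fe^{c_2F-2B}.$$
Put $T=1+z\|k\|$ and $M=1+(2B+\log T)/c_2$. If $F>M$, then $G_1\ge T$, so $a\le T1\{F\le M\}$. By (4.8),
$$\beta(x\setminus u,u)\le Fe^{-F}+Te^{c_1M}1\{F\le M\}\le\{1+Te^{(c_1+1)M}\}e^{-F/2}.\tag{4.16}$$
The factor in front of $e^{-F/2}$ is at most $K=C(1+z)^C$ for a suitable $C$. For $u\in\Delta_i$ we have $F\ge2\varepsilon n_i(x)$, where $2\varepsilon=\inf\{k(v):|v|\le\sqrt d\}>0$. Thus (4.4) holds, whether $\mu$ is finite or not, and (a) follows from Lemma 4.1.

Next let $W$ be a finite union of cells and $f$ a bounded increasing function of $x\cap W$. Let $f_m=f$ when $|x\cap W|<m$, and $f_m=\sup f$ otherwise. Then $f_m$ is increasing, and $\sum_u\nabla_uf_m(x)$ is bounded because it vanishes for $|x\cap W|>m$. Apply (4.6) to $f_m$, and use $\delta\ge1$ and (4.4). Let $m\to\infty$, with Fatou's lemma on the left and bounded convergence on the right. We obtain
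$$\mathrm E\sum_{u\in X}\nabla_uf(X)\le K\sum_{\Delta_i\subset W}\mathrm E\Big[e^{-\varepsilon n_i(X)}\int_{\Delta_i}\nabla_uf(X\cup u)\,\mu(du)\Big].\tag{4.17}$$
Taking $f=\min(|x\cap W|,m)$ and letting $m\to\infty$ shows that $\mathrm E|X\cap W|\le K\mu(W)$.

Let $P_t$ and $\mathcal L_0$ be the semigroup and generator of the process on $W$ with $\beta\equiv K$ and $\delta\equiv1$. If $f$ is bounded and increasing, so is $P_sf$. Hence (4.17) gives $\mathrm E\,\mathcal L_0P_sf(X\cap W)\ge0$. Since $|\mathcal L_0P_sf(x)|$ is at most a constant times $1+|x|$, the backward equation yields
$$\mathrm EP_tf(X\cap W)-\mathrm Ef(X\cap W)=\int_0^t\mathrm E\,\mathcal L_0P_sf(X\cap W)\,ds\ge0 .$$
Letting $t\to\infty$, we get $\mathrm Ef(X\cap W)\le\mathrm Ef(\Pi_K\cap W)$. Strassen's theorem, applied to the product over all cells, proves (b).

For (c), let $P_t$ and $\mathcal L_0$ belong instead to independent simple birth-and-death processes, one for each cell in $W$, with $\beta_n=zKe^{-\varepsilon n}$ and $\delta_n=n$. Simple birth-and-death processes are stochastically monotone, so $P_t$ again preserves increasing functions. Apply (4.17) to functions of the counts and use $\mu(\Delta_i)\le z$. This shows that $\mathcal L_0P_sf$ has non-negative mean at $(n_i(X))$, and the same argument proves (c). □

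PROOF OF THEOREM 4.3. An *$R$-component* of $x$ is a connected component of the graph which joins points at distance at most $R$. For $x\in H$, put $r(x,u,v)=k(u-v)e^{-F(y,v)}$ if $u$ and $v$ lie in the same $R$-component $y$, and $r(x,u,v)=0$ otherwise. Since $V(x,v)=V(y,v)$ for $v\in y$, the derivation of (4.16) is valid with $F=F(y,u)$. So (4.5) defines a $K$-dominated process with equilibrium $\nu$.

These rates are local in the following sense: for $x\in H$, the rates $\beta(x,u)$ and $\delta(x,u)$ depend only on the $2R$-component of $u$ in $x\cup u$. This is clear for $G_0$, $G_1$, $V$ and the condition $x\cup u\in H$. In $G_2$ and $G_3$, the added point $v$ must lie within distance $R$ of the $R$-component of $u$. Every point which is $R$-connected to $v$ therefore lies in the $2R$-component of $u$.

Use the construction in Section 2 for the process $X(\cdot)$ started from $x$ and for the stationary process $X^*$. Except with probability at most $|x|e^{-t/3}$, the initial lives end before $t/3$. From then on both processes stay in $H$, because births lead into $H$ and $H$ is hereditary.

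Call two candidates adjacent if their distance is at most $2R$ and their lives intersect. Consider a connected class of candidates in which some life contains $t$ and no life contains $t/3$. All its lives begin after $t/3$. By locality and induction over the jumps, $X(\cdot)$ and $X^*$ agree on this class. Thus $X(t)=X^*(t)$ unless there is a chain of distinct, successively adjacent candidates whose first life contains $t/3$ and whose last life contains $t$. The lengths of the lives in such a chain satisfy $l_0+\dots+l_n\ge2t/3$.

Put $\kappa=K\sup_u\mu\{v:|u-v|\le2R\}$, and choose $z_0$ so that $\kappa\le1/52$ whenever $z\le z_0$. By the multivariate Mecke formula, the mean number of such chains is at most
$$K\mu(S)\sum_{n\ge0}\kappa^n\int l_0\prod_{j=1}^n(l_{j-1}+l_j)\;e^{(l_0+\dots+l_n)/2-t/3}\prod_{j=0}^ne^{-l_j}dl_j .$$
Now $l_0\prod_{j=1}^n(l_{j-1}+l_j)\le\prod_{j=0}^n(1+l_j)^2$ and $\int_0^\infty(1+l)^2e^{-l/2}dl=26$. Hence the mean is at most
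$$K\mu(S)e^{-t/3}\sum_{n\ge0}26^{n+1}\kappa^n\le52K\mu(S)e^{-t/3},$$
and the coupling inequality finishes the proof. □
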